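\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbf{G}_{\varepsilon}}
\newcommand{\Hd}{\hat{\mathbf{H}}_{d}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fa}{\mathfrak{a}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\journal{}

\begin{document}

\begin{frontmatter}

\title{Output delays remove the P\'eclet barrier in the $\mathcal{H}_2$ approximation of inlet-driven convection--diffusion systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
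A convection--diffusion equation, driven by a scalar input at its inlet and observed on its whole domain, is approximated in the $\Htwo$ norm by a finite dimensional system followed by one delay per output point. The flow is smooth, steady and incompressible, the space dimension is arbitrary, and $\eps$ is the inverse P\'eclet number. Without delays, a fixed relative error $\delta<1$ requires an order of at least $c\,\eps^{-1/2}$. With delays, the order of the rational part is shown to be bounded independently of $\eps$ for every such flow, no-slip walls and recirculation included. When $\eps\to0$ first and $\delta\to0$ next, the least order is asymptotically between $\frac{\kappa}{\pi}\log^2(1/\delta)$ and twice this value, where $1/\kappa=\max_{0\le\theta\le\pi/4}\theta(1-\tan^2\theta)$. If the travel time from the inlet is $C^1$ up to the boundary and the flow enters normally, the least order that suffices for all $\eps\in(0,1]$ is $(\kappa/\pi+o(1))\log^2(1/\delta)$, with $\kappa/\pi\approx0.9074$. It is reached with explicit real poles and explicit delays.
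\end{abstract}

\end{frontmatter}

\section{Introduction}

Systems dominated by transport are a known weak point of model approximation. A travelling pulse does not stay close to any low dimensional subspace, so that Kolmogorov widths and Hankel singular values decay slowly \cite{OR,GU,UG}. This obstruction, called the Kolmogorov barrier, affects every linear projection method, including $\Htwo$ optimal interpolation \cite{GAB}. The usual remedy is to let the spatial modes move \cite{RSSM,BSU,RPM}, which makes the approximation nonlinear; see \cite{HPU} for a survey.

Reduced models with input/output delays offer another route, which preserves linearity and time invariance. They were studied by Halevi \cite{Halevi}. Pontes Duff, Poussot-Vassal and Seren \cite{PPS} gave their $\Htwo$ optimality conditions in interpolatory form, with one delay per channel. They also observed, on a chain of twenty lags, that a delay can replace several states. Optimality conditions for other structures are found in \cite{MBG}. Channel-wise delays have since been used for pollutant dispersion \cite{PSSV} and in acoustics \cite{PS}. These works supply necessary conditions, algorithms and experiments, but they leave open how much the delays can save. We know of no bound on the reduced order, for this class or for the moving-mode methods, that is uniform in the P\'eclet number for general multidimensional flows.

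In this paper, that question is addressed for a convection--diffusion equation with diffusivity $\eps\in(0,1]$, a smooth steady incompressible flow, one inlet input, and the whole concentration field as output. Let $n_\eps(\delta)$ be the least order of the rational part of an output-delay model with relative $\Htwo$ error at most $\delta$. The results are the following.
\begin{itemize}
\item For every such flow, a delay-free model needs at least $c(1-\delta^2)\eps^{-1/2}$ states, whereas $\sup_\eps n_\eps(\delta)<\infty$. The lower and upper limits of $n_\eps(\delta)$ as $\eps\to0$ lie between $(\kappa/\pi-o(1))\log^2(1/\delta)$ and $(2\kappa/\pi+o(1))\log^2(1/\delta)$, with $\kappa\approx2.8508$ (Theorem~\ref{th:all}).
\item If the travel time is $C^1$ up to the boundary, $\sup_\eps n_\eps(\delta)$ is of exact order $\log^2(1/\delta)$. If in addition the flow enters normally, it is asymptotic to $(\kappa/\pi)\log^2(1/\delta)$, whatever the flow, the domain and the dimension (Theorem~\ref{th:reg}).
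\end{itemize}
The lower bounds allow arbitrary stable poles and arbitrary measurable delays.

Several classical ideas enter the proofs. The Gaussian shape of a weakly dispersed pulse is familiar in reactor theory and hydrology \cite{LS,GC}. Geometrically spaced poles go back to Newman \cite{Newman}, and tapered pole densities are discussed in \cite{TNW}. Exponential sums for a single Gaussian are constructed in \cite{Jiang}. The weighted estimates are of Agmon type \cite{Agmon}, the parabola in Proposition~\ref{pr:apriori} is well known for convection--diffusion operators \cite{RT}, and the lower bound is a time--bandwidth count in the spirit of \cite{LP}.

Section~\ref{s:not} fixes the setting. Section~\ref{s:pre} gathers a priori bounds, the high P\'eclet limit and an error formula for prescribed poles. Section~\ref{s:main} proves the two theorems. Section~\ref{s:app} applies them to channel flows, where no-slip walls turn out to change the constant, and Section~\ref{s:con} concludes.

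\section{Notations and problem statement}\label{s:not}

\paragraph{Notations}
Let $\Omega\subset\R^d$, $d\ge1$, be a bounded connected Lipschitz domain. Its boundary is $C^\infty$ outside a closed set $S$ of zero surface measure, and $\nu$ is the outer normal. The velocity $b\in C_c^\infty(\R^d;\R^d)$ satisfies $\dv b=0$ in $\Omega$. Set $b_\infty=\sup|b|$ and $\beta=\max(-b\cdot\nu,0)$. The \emph{inlet} is $\Gamma=\{x\in\partial\Omega\setminus S:\beta(x)>0\}$. The norm of $L^2(\Omega)$ is $\|\cdot\|$, and
\[
\|\varphi\|_\beta^2=\int_{\partial\Omega}\beta|\varphi|^2,\qquad |Z|_\partial^2=\int_{\partial\Omega}|b\cdot\nu|\,|Z|^2 .
\]
Fix a real inlet profile $\varphi\in L^\infty(\partial\Omega)$ with $\|\varphi\|_\beta>0$. These hypotheses hold throughout. For $0<\eps\le1$, the system with input $u(t)\in\R$ and output $y(\cdot,t)\in L^2(\Omega)$ is
\begin{equation}\label{eq:pde}
\partial_ty+b\cdot\nabla y=\eps\Delta y\ \text{ in }\Omega,\qquad
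\eps\partial_\nu y+\beta\,(y-\varphi u(t))=0\ \text{ on }\partial\Omega,\qquad y(\cdot,0)=0 .
\end{equation}
These are the Danckwerts boundary conditions \cite{Danckwerts}. Write $s=\sigma+i\omega$. The transfer function $\G(s)$ is the solution $U\in H^1(\Omega)$ of
\begin{equation}\label{eq:weak}
\fa_s(U,Z):=\int_\Omega\Big(\eps\nabla U\cdot\nabla\bar Z+(b\cdot\nabla U+sU)\bar Z\Big)+\int_{\partial\Omega}\beta U\bar Z=\int_{\partial\Omega}\beta\varphi\bar Z
\end{equation}
for all $Z\in H^1(\Omega)$. Its impulse response is $g_\eps(x,t)$, and
\[
\|\G\|_{\Htwo}^2=\frac1{2\pi}\int_\R\|\G(i\omega)\|^2d\omega=\int_0^\infty\|g_\eps(\cdot,t)\|^2dt .
\]
Functions on $(0,\infty)$ are extended by zero to $\R$. The letters $c,C$ denote positive constants that may depend on $\Omega,b,\varphi$ and on parameters declared fixed, but never on $\eps$. Finally, for $m\ge1$, set
\begin{equation}\label{eq:kappa}
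\frac1{\kappa_m}=\max_{0\le\theta\le\pi/4}\theta\,(1-m\tan^2\theta),\qquad \kappa=\kappa_1\approx2.8508 .
\end{equation}
The map $m\mapsto\kappa_m$ is continuous and increasing. Since $\theta-\theta^3\le 2/\sqrt{27}<\pi/8$, we have $\kappa>8/\pi$.

\paragraph{Problem statement}
The reduced models are those of \cite{PPS}, with one output channel for each $x\in\Omega$. A \emph{delay model of order $n$} is
\begin{equation}\label{eq:rom}
\Hd(x,s)=e^{-\gamma(x)s}\,\hat{\mathbf C}(x)(s\mathbf I-\hat{\mathbf A})^{-1}\hat{\mathbf B},
\end{equation}
where $\hat{\mathbf A}\in\R^{n\times n}$ is Hurwitz, $\hat{\mathbf B}\in\R^n$, $\hat{\mathbf C}\in L^2(\Omega;\R^{1\times n})$ and $\gamma:\Omega\to[0,\infty)$ is measurable. An input delay can be absorbed in $\gamma$.

\begin{prob}{\bf(Least order)}\label{pb}
For $0<\delta<1$, determine the least order $n_\eps(\delta)$ of a delay model such that $\|\G-\Hd\|_{\Htwo}\le\delta\|\G\|_{\Htwo}$.
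\end{prob}

The space $\K=\{t\mapsto \mathbf c\,e^{\hat{\mathbf A}t}\hat{\mathbf B}:\mathbf c\in\mathbb C^{1\times n}\}\subset L^2(0,\infty)$ is called a \emph{model space of order $n$}, and $P_\K$ is the orthogonal projection onto it. It has dimension at most $n$ and is invariant under the left shifts $h\mapsto h(\cdot+\tau)|_{(0,\infty)}$, $\tau\ge0$. Time dilations map model spaces to model spaces. The impulse responses of delay models are the functions $h(x,t-\gamma(x))$ with $h\in L^2(\Omega;\K)$ real.

The flow is called \emph{regular} if there is a function $T$, of class $C^1$ near $\overline\Omega$, such that
\begin{equation}\label{eq:reg}
T\ge0\ \text{ and }\ b\cdot\nabla T=1\ \text{ on }\overline\Omega,\qquad T=0\ \text{ on }\Gamma .
\end{equation}
Its \emph{obliqueness} $m\ge1$ is the maximum of $|b|^2|\nabla T|^2$ on $\overline\Omega\cap\{T=0\}$. The flow \emph{enters normally} if $m=1$, that is, if $b$ is parallel to $\nabla T$ where $T=0$. Regularity is assumed only where it is mentioned.

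\section{Preliminary results}\label{s:pre}

Since $\dv b=0$, every $Z\in H^1(\Omega)$ satisfies
\begin{align}
\re\fa_s(Z,Z)&=\eps\|\nabla Z\|^2+\sigma\|Z\|^2+\tfrac12|Z|_\partial^2,\label{eq:re}\\
|\im\fa_s(Z,Z)|&\ge|\omega|\,\|Z\|^2-b_\infty\|\nabla Z\|\,\|Z\|.\label{eq:im}
\end{align}
By the Poincar\'e inequality, $\re\fa_0(Z,Z)\ge c_P\eps\|Z\|^2_{H^1}$ for some $c_P>0$. Hence $\G$ is holomorphic for $\sigma>-c_P\eps$. By the Fredholm alternative, it is also holomorphic near any $s$ at which \eqref{eq:weak} has at most one solution.

\begin{prop}{\bf(A priori bounds)}\label{pr:apriori}
There is $R\ge1$, independent of $\eps$, such that $\G$ is holomorphic on the following sets and satisfies:
\begin{enumerate}
\item[(i)] $\|\G(s)\|\le C$ if $\sigma\ge0$;
\item[(ii)] $\|\G(s)\|\le C\|\varphi\|_\beta/(\sqrt\eps\,|\omega|)$ if $\omega\ne0$, $|s|\le R/\eps$ and $\sigma\ge-\eps\omega^2/(2b_\infty^2)$, with $C$ independent of $\varphi$;
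\item[(iii)] $\|\G(s)\|\le C\eps^{-1/4}|s|^{-3/4}$ if $|s|\ge R/\eps$ and $|\arg s|\le3\pi/4$.
\end{enumerate}
In particular $\G\in\Htwo$, and
\begin{equation}\label{eq:dom}
\|\G(iw/\sqrt\eps)\|\le C\min(1,|w|^{-3/4}),\qquad w\in\R .
\end{equation}
\end{prop}

\begin{proof}
Let $U$ solve \eqref{eq:weak}. For (i), test with $Z=(1-\|\varphi\|_\infty/|U|)_+U$. Then $\re\nabla U\cdot\nabla\bar Z\ge0$, $\re(b\cdot\nabla U)\bar Z=\frac12b\cdot\nabla|Z|^2$ and $\re(U-\varphi)\bar Z\ge|Z|^2$. Hence $\sigma\int|U||Z|+\frac12|Z|_\partial^2\le0$. So $|U|\le\|\varphi\|_\infty$ for $\sigma>0$, and for $\sigma=0$ by continuity.

The other two bounds use only \eqref{eq:re} as a lower bound, \eqref{eq:im}, and $|\fa_s(U,U)|\le\|\varphi\|_\beta|U|_\partial$. For (iii), put $M^2=\eps\|\nabla U\|^2+|s|\|U\|^2$. In the sector, $\sigma+2|\omega|\ge|s|/\sqrt2$. Adding \eqref{eq:re} and twice \eqref{eq:im} gives, for $R$ large,
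\[
3|\fa_s(U,U)|\ge\big(2^{-1/2}-b_\infty(\eps|s|)^{-1/2}\big)M^2\ge M^2/2 .
\]
The trace inequality gives $|U|_\partial^2\le C\|U\|\|U\|_{H^1}\le C(\eps|s|)^{-1/2}M^2$. Thus $M\le C\|\varphi\|_\beta(\eps|s|)^{-1/4}$, which implies (iii).

For (ii), add \eqref{eq:re} and $\zeta$ times \eqref{eq:im}, where $\zeta=2\eps|\omega|/b_\infty^2\le C$. Completing the square in $\|\nabla U\|$ yields
\[
(1+\zeta)\|\varphi\|_\beta|U|_\partial\ge\tfrac12|U|_\partial^2+(\sigma+\eps\omega^2/b_\infty^2)\|U\|^2,
\]
and (ii) follows. With $\varphi=0$, these estimates give uniqueness, hence holomorphy.
\end{proof}

Let $X_t$ be the flow of $b$. For $x_0\in\Gamma$, let $t(x_0)$ be the first positive time at which $X_t(x_0)\notin\Omega$. Let $\Gamma_0$ be the set of $x_0\in\Gamma$ for which this time is finite and the exit point is a point of $\partial\Omega\setminus S$ with $b\cdot\nu>0$. By transversality, $\Gamma_0$ is open in $\Gamma$ and $t(\cdot)$ is smooth on it.

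\begin{prop}{\bf(Streamline coordinates)}\label{pr:stream}
The set $\Gamma\setminus\Gamma_0$ has zero surface measure. The map $(x_0,t)\mapsto X_t(x_0)$ is a diffeomorphism from $\{x_0\in\Gamma_0,\ 0<t<t(x_0)\}$ onto an open set $\Omega_0\subset\Omega$, with $dx=\beta(x_0)\,dx_0\,dt$.
\end{prop}

\begin{proof}
The map is a local diffeomorphism on $\Gamma\times(0,\infty)$. On $\{t<t(x_0)\}$ it is injective, and its Jacobian is $\beta(x_0)$ by Liouville's formula. Hence $\int_\Gamma\beta(x_0)\,t(x_0)\,dx_0\le|\Omega|$, and $t(x_0)<\infty$ almost everywhere.

Cover $\Gamma\times(0,\infty)$ by countably many open sets on which the map is invertible, and let $\varpi_j$ be the $\Gamma$-components of the inverses. They are smooth and $D\varpi_j\,b=0$. Suppose $t(x_0)<\infty$ and $x_0\notin\Gamma_0$. Then, for some $j$, either $x_0\in\varpi_j(S)$, or $b$ is a nonzero tangent vector at the exit point and $x_0$ is a critical value of $\varpi_j|_{\partial\Omega\setminus S}$. The first set is null because $S$ is, and the second by Sard's theorem.
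\end{proof}

At $x=X_t(x_0)\in\Omega_0$, define the travel time, the transported profile and the accumulated dispersion by
\[
T(x)=t,\qquad\Phi(x)=\varphi(x_0),\qquad V(x)=\int_0^t|\nabla T|^2(X_{t'}(x_0))\,dt' .
\]
Outside $\Omega_0$, put $T=\Phi=0$ and $V=1$. On $\Omega_0$ we have $b\cdot\nabla T=1$, so $V\ge T/b_\infty^2$. For a regular flow, $T$ agrees on $\Omega_0$ with the function in \eqref{eq:reg}.

\begin{prop}{\bf(High P\'eclet limit)}\label{pr:limit}
As $\eps\to0$,
\[
f_\eps(x,t):=\sqrt\eps\,g_\eps\big(x,T(x)+\sqrt\eps\,t\big)\longrightarrow f_0(x,t):=\frac{\Phi(x)}{\sqrt{4\pi V(x)}}\,e^{-t^2/(4V(x))}\quad\text{in }L^2(\Omega\times\R).
\]
\end{prop}

\begin{proof}
Fix $w\ne0$ and put $\omega=w/\sqrt\eps$. By Plancherel's theorem and \eqref{eq:dom}, it suffices to prove that $e^{i\omega T}\G(i\omega)\to P:=\Phi e^{-w^2V}$ in $L^2(\Omega)$. Both sides are linear in $\varphi$, with norms at most $C\|\varphi\|_\beta/|w|$ for small $\eps$. This follows from Proposition~\ref{pr:apriori}(ii) on the left, and from $V\ge T/b_\infty^2$ and Proposition~\ref{pr:stream} on the right. By density, we may assume $\varphi\in C_c^\infty(\Gamma_0)$.

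Then $P$ is supported in a compact tube of streamlines, on which $T$ and $P$ have bounded derivatives. The tube meets $\partial\Omega$ only where $|b\cdot\nu|\ge c$. The function $\tilde U=e^{-i\omega T}P$ equals $\varphi$ on $\Gamma$ and satisfies $(i\omega+b\cdot\nabla)\tilde U=-\eps\omega^2|\nabla T|^2\tilde U$. Put $E=\tilde U-\G(i\omega)$. In $\fa_{i\omega}(\tilde U,Z)$, integrate the term $-i\eps\omega\int\tilde U\nabla T\cdot\nabla\bar Z$ by parts. The terms in $\eps\omega^2$ cancel, leaving
\[
\fa_{i\omega}(E,Z)=\int_\Omega e^{-i\omega T}\Big(\eps\nabla P\cdot\nabla\bar Z+i\eps\omega\dv(P\nabla T)\bar Z\Big)-i\eps\omega\int_{\partial\Omega}\tilde U\,\partial_\nu T\,\bar Z .
\]
With $N^2=\eps\|\nabla E\|^2+\|E\|^2+|E|^2_\partial$, this gives $|\fa_{i\omega}(E,E)|\le C\sqrt\eps N$. By \eqref{eq:re} and \eqref{eq:im},
\[
\eps\|\nabla E\|^2+|E|_\partial^2\le C\sqrt\eps N,\qquad |w|\|E\|^2\le C\eps N+b_\infty\sqrt\eps\|\nabla E\|\|E\| .
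\]
Therefore $N^2\le C\sqrt\eps N$, and $\|E\|\to0$.
\end{proof}

\begin{cor}{\bf(Size of the $\Htwo$ norm)}\label{co:norm}
The map $\eps\mapsto\G$ is continuous from $(0,1]$ to $\Htwo$, and $c\eps^{-1/4}\le\|\G\|_{\Htwo}\le C\eps^{-1/4}$.
\end{cor}

\begin{proof}
Coercivity gives continuity at each frequency, and \eqref{eq:dom} gives it in $\Htwo$. Moreover $\G\neq0$, and $\eps^{1/4}\|\G\|_{\Htwo}=\|f_\eps\|_{L^2}\to\|f_0\|_{L^2}\in(0,\infty)$.
\end{proof}

Given $\lambda_1,\dots,\lambda_n>0$, the cascade of the lags $1/(s+\lambda_j)$ defines a model space $\K$ of order $n$. The Laplace transforms of its elements are the strictly proper fractions with denominator $\prod(s+\lambda_j)$. Put $\Pi(s)=\prod_j(\lambda_j+s)/(\lambda_j-s)$, so that $|\Pi|\le1$ for $\sigma\le0$. For $0<\theta<\pi/2$, let $\Sigma_\theta=\{s\ne0:\sigma\le-|s|\sin\theta\}$.

\begin{prop}{\bf(Prescribed real poles)}\label{pr:poles}
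\begin{enumerate}
\item[(i)] Let $\rho\ge0$ be compactly supported and $M$-Lipschitz on $\R$. Choose $\lambda_j$ with $\int_{-\infty}^{\log\lambda_j}\rho=j$ for $1\le j\le n=\lfloor\int\rho\rfloor$. Then
\[
\log|\Pi(s)|\le-\pi\theta\,\rho(\log|s|)+C_\theta(1+M),\qquad s\in\Sigma_\theta .
\]
\item[(ii)] Let $\Lambda\subset\Sigma_\theta$ be a piecewise smooth simple contour, symmetric about $\R$ and ending in two infinite rays. Let $f\in L^2(\R)$ be scalar or Hilbert space valued. Assume that its two-sided Laplace transform $F$ extends holomorphically from $i\R$ to the closed region between $i\R$ and $\Lambda$, and tends to zero at infinity there. Then
\[
\big\|(I-P_\K)(f\mathbf 1_{t>0})\big\|_{L^2}\le C_\theta\int_\Lambda\|F(s)\|\,|\Pi(s)|\,|s|^{-1/2}\,|ds| .
\]
\end{enumerate}
\end{prop}

\begin{proof}
(i) On $\Sigma_\theta$ we have $-\log|\Pi(s)|\ge\sum_jN_\theta(\log|s|-\log\lambda_j)$, where
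\[
N_\theta(r)=\frac12\log\frac{\cosh r+\sin\theta}{\cosh r-\sin\theta}.
\]
Differentiation in $\theta$ shows that $\int_\R N_\theta=\pi\theta$. The counting function of the $\log\lambda_j$ differs from the primitive of $\rho$ by at most $1$. So the sum differs from $(N_\theta*\rho)(\log|s|)$ by at most the total variation of $N_\theta$. This convolution differs from $\pi\theta\rho(\log|s|)$ by at most $M\int|r|N_\theta(r)\,dr$.

(ii) In the Laplace domain, the orthogonal complement of $\K$ is $\Pi^{-1}\Htwo$. Since $|\Pi|=1$ on $i\R$, the left side is the norm of the causal part of $\Pi F$. By Cauchy's theorem and Jordan's lemma, this causal part equals $\frac1{2\pi i}\int_\Lambda\Pi(s)F(s)e^{st}ds$ for $t>0$. Apply Minkowski's inequality and $\|e^{st}\|_{L^2(0,\infty)}=(2|\sigma|)^{-1/2}$.
\end{proof}

\section{Approximation by output delay systems: the least order}\label{s:main}

\subsection{Arbitrary flows}

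Proposition~\ref{pr:limit} leads to a problem about Gaussians of all widths. For $v\in\R$ and a model space $\K$, define
\[
p_v(t)=(2\pi)^{-1/4}e^{v/2}\exp(-e^{2v}t^2/4),\qquad e_\K(v)=\inf_{\tau\in\R}\dist_{L^2(\R)}\big(p_v(\cdot-\tau),\K\big).
\]
Each $p_v$ has unit norm, and $f_0(x,\cdot)=\Phi\,(8\pi V)^{-1/4}p_{v(x)}$ with $v(x)=-\frac12\log V(x)$. Let $\mu$ be the law of $v(x)$ under the probability measure proportional to $\Phi^2V^{-1/2}dx$. Let $n_0(\delta)$ be the least order of a model space with $\int e_\K^2\,d\mu\le\delta^2$.

\begin{prop}{\bf(Reduction to Gaussians)}\label{pr:transfer}
For each $\delta$ and all sufficiently small $\eps$, $n_0(2\delta)\le n_\eps(\delta)\le n_0(\delta/2)$.
\end{prop}

\begin{proof}
The change of variables that defines $f_\eps$ preserves relative errors. It turns the impulse response of a delay model into $h(x,t+\tau(x))$, where $\tau=(T-\gamma)/\sqrt\eps$ and $h(x,\cdot)$ lies in a model space of the same order. If the relative error is at most $\delta$, this function is within $\delta\|f_\eps\|_{L^2}+\|f_\eps-f_0\|_{L^2}\le2\delta\|f_0\|_{L^2}$ of $f_0$ for small $\eps$. This proves the first inequality.

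Conversely, let $\int e_\K^2d\mu\le\delta^2/4$. Choose a measurable, rational valued $\tau(x)$ that nearly attains $e_\K(v(x))$, and put $h(x,\cdot)=P_\K f_0(x,\cdot-\tau(x))$. We may arrange that $h(x,t+\tau(x))$ is within $\frac34\delta\|f_0\|_{L^2}$ of $f_0$. Take $\gamma=T-\sqrt\eps\tau$ where this is nonnegative, and the zero model elsewhere. Since $T>0$ on $\Omega_0$, the discarded part of $h$ tends to zero by dominated convergence. Proposition~\ref{pr:limit} concludes the proof.
\end{proof}

The next two propositions show that an accuracy $e^{-\ell}$ over a long range of widths costs asymptotically $\kappa\ell/\pi$ states per unit of $v$. Write $\chi(\theta)=1/(1-\tan^2\theta)=\cos^2\theta/\cos2\theta$. By \eqref{eq:kappa}, $\chi(\theta)\ge\kappa\theta$ on $[0,\pi/4)$, with equality at some $\theta_*\in(0,\pi/4)$.

\begin{prop}{\bf(Gaussians: upper bound)}\label{pr:up}
Let $L\ge1$, and let $\ell:\R\to[0,L]$ be compactly supported with a fixed Lipschitz constant. There is a model space of order at most $\frac\kappa\pi\int\ell$ such that $e_\K(v)\le\exp(-\ell(v)+C\sqrt L)$ for all $v$.
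\end{prop}

\begin{proof}
Use Proposition~\ref{pr:poles} with $\rho=\kappa\ell/\pi$. Given $v$, write $\ell=\ell(v)$ and take $\tau=2\sqrt\ell e^{-v}$. The part of $p_v(\cdot-\tau)$ on $t<0$ has norm at most $e^{-\ell}$. The Laplace transform of $p_v(\cdot-\tau)$ is $(8\pi)^{1/4}e^{-v/2}\exp(z^2-2\sqrt\ell z)$, with $z=e^{-v}s$.

Let $\Lambda$ consist of the rays $z=re^{\pm i(\pi/2+\theta_*)}$, $r\ge1$, joined by the arc of $|z|=1$ through $-1$. On $\Lambda$, $|\Pi(s)|\le C|z|^Ce^{-\chi(\theta_*)\ell}$. On the rays,
\[
\re(z^2-2\sqrt\ell z)=(\chi(\theta_*)-1)\ell-\cos(2\theta_*)\Big(r-\frac{\sqrt\ell\sin\theta_*}{\cos2\theta_*}\Big)^2,
\]
so they contribute at most $C(1+L)^Ce^{-\ell}$ to the bound of Proposition~\ref{pr:poles}(ii). The arc contributes at most $Ce^{2\sqrt\ell-\ell}$.
\end{proof}

\begin{prop}{\bf(Gaussians: lower bound)}\label{pr:low}
Fix disjoint compact intervals $I_1,\dots,I_J$ of positive length, and positive numbers $l_1,\dots,l_J,c_0$. Suppose that, for all large $L$, a model space $\K=\K_L$ satisfies
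\[
\int_{LI_j}e_\K(v)^2\,dv\le e^{-2(l_j+c_0)L},\qquad j=1,\dots,J .
\]
Then $\liminf_{L\to\infty}L^{-2}\dim\K_L\ge\frac\kappa\pi\sum_jl_j|I_j|$.
\end{prop}

\begin{proof}
In this proof, $\|\cdot\|$ is the $L^2$ norm in one real variable and $Q=I-P_\K$. For a given $j$, put $\ell=l_jL$, let $I'$ be $LI_j$ shortened by $\sqrt L$ at each end, and set
\[
q_v(t)=p_v(t-2\sqrt\ell e^{-v})\mathbf 1_{t>0}=(2\pi)^{-1/4}e^{v/2}\exp\big(-(e^vt-2\sqrt\ell)^2/4\big)\mathbf 1_{t>0}.
\]

\emph{Step 1: removal of the free delay.} By Chebyshev's inequality, $e_\K(v)\le e^{-\ell-c_0L/2}$ on $LI_j$, outside a set of measure at most $e^{-c_0L}$. Call such $v$ good, and choose $\tau$ with $\dist(p_v(\cdot-\tau),\K)\le2e^{-\ell-c_0L/2}$. If $\tau\le2\sqrt\ell e^{-v}$, the part of $p_v(\cdot-\tau)$ on $t<0$ has norm at least $c\ell^{-1/4}e^{-\ell}$, which is impossible for large $L$. Hence $q_v$ is a left shift of $p_v(\cdot-\tau)\mathbf 1_{t>0}$. Left shifts are contractions that preserve $\K$, so $\|Qq_v\|\le e^{-\ell}$ for good $v$.

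\emph{Step 2: removal of the exceptional set.} The map $v\mapsto q_v$ is holomorphic for $|\im v|<\pi/4$. For $0\le\im v\le\pi/8$ and large $L$, it satisfies $\|q_v\|\le Ce^{(\chi(\pi/8)-1)\ell}\le e^{\ell}$. Let $v\in I'$. In this strip, seen from $v+i/L$, the boundary points that are not good have harmonic measure $O(1/L)$. Indeed, the upper edge and $\R\setminus LI_j$ contribute $O(1/L)$, and the exceptional set contributes $O(Le^{-c_0L})$. Since $\log\|Qq_v\|$ is subharmonic,
\begin{equation}\label{eq:small}
\|Qq_{v+i/L}\|\le Ce^{-\ell},\qquad v\in I'.
\end{equation}

\emph{Step 3: a Mellin transform.} The unitary map $f\mapsto e^{r/2}f(e^r)$, from $L^2(0,\infty)$ to $L^2(\R)$, sends $q_v$ to $\Psi(r+v)$, where $\Psi(r)=e^{r/2}q_0(e^r)$. We claim that the Fourier transform of $\Psi$ satisfies
\begin{equation}\label{eq:mellin}
|\widehat\Psi(\pm k\ell)|\ge c\,\ell^{-1/4}e^{-\ell k/\kappa},\qquad0\le k\le\kappa .
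\end{equation}
Up to an absolute constant, the left side equals
\[
\ell^{1/4}\Big|\int_0^\infty e^{\ell\phi_k(t)}t^{-1/2}dt\Big|,\qquad\phi_k(t)=-(t-1)^2+ik\log t .
\]
Define $\theta\in[0,\pi/4)$ by $k=\sin2\theta/\cos^22\theta$, and put $t_0=e^{i\theta}\cos\theta/\cos2\theta$. Then $t_0-1=ie^{-i\theta}\sin\theta/\cos2\theta$, so $2t_0(t_0-1)=ik$ and $\phi_k'(t_0)=0$. Rotate the path of integration to the ray $\arg t=\theta$. There,
\[
\re\phi_k(t)=\chi(\theta)-1-k\theta-\cos(2\theta)\,(|t|-|t_0|)^2 .
\]
Thus $t_0$ is a nondegenerate saddle point and the unique maximum on the ray. By Laplace's method, the modulus of the integral is at least $c\ell^{-1/2}e^{\ell(\chi(\theta)-1-k\theta)}$ for large $\ell$, uniformly for $k$ in the compact set $[0,\kappa]$. Finally, $\chi(\theta)-1-k\theta\ge(1-k/\kappa)\chi(\theta)-1\ge-k/\kappa$. This proves \eqref{eq:mellin}.

\emph{Step 4: dimension count.} Fix $0<k'<k<\kappa$. Let $\mathcal A_j$ be the span of the first $\lfloor k'\ell|I'|/\pi\rfloor$ Dirichlet sine functions of $I'$, extended by zero. Each $a\in\mathcal A_j$ has $\|a'\|\le k'\ell\|a\|$. So at least the fraction $1-(k'/k)^2$ of its energy lies at frequencies $|\xi|\le k\ell$. Put $f_a=\int a(v)q_{v+i/L}\,dv$. In the variable $r$, its Fourier transform is $\widehat\Psi(\xi)e^{-\xi/L}\widehat a(-\xi)$. By \eqref{eq:mellin} and \eqref{eq:small},
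\[
\|f_a\|\ge c\ell^{-1/4}e^{-\ell k/\kappa}\|a\|,\qquad\|Qf_a\|\le C\sqrt Le^{-\ell}\|a\| .
\]
The formula for $\Psi$ shows that $\Psi(r+i/L)$ has norm at most $Ce^{-\ell}$ on $|r|\ge\sqrt L$. Hence the part of $f_a$ outside $E_j=\{t:-\log t\in LI_j\}$ also has norm at most $C\sqrt Le^{-\ell}\|a\|$. As $k<\kappa$, both upper bounds are $o(\|f_a\|)$, uniformly in $a$.

Now take $a_j\in\mathcal A_j$, not all zero, and $f=\sum_jf_{a_j}$. The sets $E_j$ are disjoint, so $\|f\|\ge(1-o(1))\max_j\|f_{a_j}\|$, while $\|Qf\|=o(\max_j\|f_{a_j}\|)$. Therefore $P_\K f\ne0$ for large $L$, and $\dim\K\ge\sum_j\dim\mathcal A_j$. Let $L\to\infty$, then $k'\to\kappa$.
\end{proof}

\begin{prop}{\bf(Order in the limit problem)}\label{pr:n0}
As $\delta\to0$,
\[
\frac\kappa\pi-o(1)\le\frac{n_0(\delta)}{\log^2(1/\delta)}\le\frac{2\kappa}\pi+o(1).
\]
If, for some $\alpha\ge1$, the measure $\mu$ has a density comparable to $e^{-\alpha|v|}$ near $-\infty$, the ratio tends to $(1+1/\alpha)\kappa/\pi$.
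\end{prop}

\begin{proof}
We first estimate $\mu$. Where $v(x)\in[j,j+1]$, we have $V^{-1/2}\le e^{j+1}$ and $T\le b_\infty^2e^{-2j}$. By Proposition~\ref{pr:stream} and the boundedness of $\Phi$, the integral of $\Phi^2$ over this set is at most $C\min(1,e^{-2j})$. Hence
\begin{equation}\label{eq:mu}
\mu([j,j+1])\le Ce^{-|j|},\qquad j\in\mathbb Z .
\end{equation}
Next, take a compact subset of $\Gamma_0$ on which $\int\beta\varphi^2>0$. On the streamlines that start there, $c\le dV/dt\le C$ during a fixed time. Since $V^{-1/2}|dV|=2e^{-v}|dv|$, it follows that $d\mu\ge ce^{-v}dv$ near $+\infty$.

For the upper bounds, take $\alpha=1$ in the general case. Apply Proposition~\ref{pr:up} with $\ell(v)=(L-v/2)_+$ for $v\ge0$ and $\ell(v)=(L-\alpha|v|/2)_+$ for $v<0$. The order is at most $\frac\kappa\pi(1+1/\alpha)L^2$. Summing over unit intervals, by \eqref{eq:mu} and the density hypothesis if it is made, gives $\int e_\K^2d\mu\le CLe^{-2L+C\sqrt L}$. So some $L=(1+o(1))\log(1/\delta)$ suffices.

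For the lower bounds, put $L=\log(1/\delta)$ and suppose $\int e_\K^2d\mu\le e^{-2L}$. For a compact interval $I\subset(0,2)$, we get $\int_{LI}e_\K^2\,dv\le Ce^{-2L+L\max I}$. Thus Proposition~\ref{pr:low} applies with any $l_j<1-\frac12\max I_j$. The sums $\sum l_j|I_j|$ can be made arbitrarily close to $\int_0^2(1-r/2)\,dr=1$. Under the density hypothesis, intervals in $(-2/\alpha,0)$ may be added in the same way, and they contribute $1/\alpha$.
\end{proof}

\begin{theorem}{\bf(Delays remove the P\'eclet barrier)}\label{th:all}
Let $\Omega$, $b$ and $\varphi$ be as in Section~\ref{s:not}. The flow need not be regular.
\begin{enumerate}
\item[(a)] If a delay model of order $n$ uses at most $N_d$ distinct delay values, then
\[
\|\G-\Hd\|^2_{\Htwo}\ge\big(1-CnN_d\sqrt\eps\big)\|\G\|^2_{\Htwo}.
\]
In particular, a delay-free model with relative error $\delta$ has order at least $c(1-\delta^2)\eps^{-1/2}$.
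\item[(b)] For every $\delta\in(0,1)$, $\sup_{0<\eps\le1}n_\eps(\delta)<\infty$.
\item[(c)] As $\delta\to0$,
\[
\Big(\frac\kappa\pi-o(1)\Big)\log^2\frac1\delta\le\liminf_{\eps\to0}n_\eps(\delta)\le\limsup_{\eps\to0}n_\eps(\delta)\le\Big(\frac{2\kappa}\pi+o(1)\Big)\log^2\frac1\delta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The energy identity for \eqref{eq:pde} gives $\frac{d}{dt}\|y\|^2\le\|\varphi\|_\beta^2u^2$, so $\|y(\cdot,t)\|\le\|\varphi\|_\beta\|u\|_{L^2(0,t)}$. Since $y=g_\eps*u$, duality gives $\int_0^\infty|\langle g_\eps(\cdot,t),Z\rangle|^2dt\le\|\varphi\|_\beta^2$ for each real unit vector $Z\in L^2(\Omega)$. The impulse response of the model takes its values in a subspace of dimension at most $nN_d$. Its squared error is therefore at least $\|\G\|^2_{\Htwo}-nN_d\|\varphi\|_\beta^2$. Apply Corollary~\ref{co:norm}.

(b) For $\eps$ below some $\eps_\delta$, Propositions~\ref{pr:transfer} and~\ref{pr:n0} give $n_\eps(\delta)\le n_0(\delta/2)<\infty$. The set $\{\G:\eps_\delta\le\eps\le1\}$ is compact in $\Htwo\setminus\{0\}$. On it, the projections onto the model spaces $\mathrm{span}\{t^ke^{-t}:k<n\}$ converge uniformly to the identity.

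(c) Combine Propositions~\ref{pr:transfer} and~\ref{pr:n0}.
\end{proof}

\subsection{Regular flows}

In Theorem~\ref{th:all}(c), $\eps$ tends to zero before $\delta$. A rate valid for all $\eps$ at once requires estimates of $\G$ far into the left half-plane. In this subsection the flow is regular, with obliqueness $m$, and $T$ is the function in \eqref{eq:reg}. In particular, $b$ does not vanish on $\overline\Omega$.

Fix $m_+>m$ and $m_-\in(0,1)$, and put $m'=m_+/m_-$. Define the Lipschitz functions
\[
V_+=m_+|b|^{-2}T+C_0(T-T_0)_+,\qquad V_-=m_-|b|^{-2}\min(T,T_0).
\]
We have $b\cdot\nabla(|b|^{-2}T)=|b|^{-2}+O(T)$, and $|\nabla T|^2\le(m+o(1))|b|^{-2}$ as $T\to0$. So we can fix $T_0>0$ small, and then $C_0$ large, such that almost everywhere
\begin{equation}\label{eq:Vpm}
b\cdot\nabla V_+\ge|\nabla T|^2+c,\qquad b\cdot\nabla V_-\le|b|^{-2}-c,\qquad cT\le V_-\le V_+\le CT .
\end{equation}
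On $\Omega_1=\{x\in\Omega:T\le T_0\}$ we have $V_+=m'V_-$. Put $\Omega_2=\Omega\setminus\Omega_1$ and
\[
\psi_s=\sigma T-\eps\sigma^2V_++\eps\omega^2V_- .
\]

\begin{prop}{\bf(Weighted estimates)}\label{pr:weight}
There is $\eta\in(0,1)$ such that, for all $\eps\in(0,1]$, $\G$ is holomorphic on $|s|\le\eta/\eps$ and
\begin{align}
\|e^{\psi_s}\G(s)\|&\le\frac{C}{\sqrt\eps\,|s|},&&0<|s|\le\eta/\eps,\label{eq:w1}\\
\int_\Omega\int_0^\infty e^{2\psi_\sigma(x)-2\sigma t}\,g_\eps(x,t)^2\,dt\,dx&\le\frac C{\eps\sigma},&&0<\sigma\le\eta/\eps.\label{eq:w2}
\end{align}
\end{prop}

\begin{proof}
Let $U$ solve \eqref{eq:weak}, and let $\psi,\zeta$ be real Lipschitz functions with $\psi=0$ on $\Gamma$. Put $W=e^\psi U$, $J=\im(\bar W\nabla W)$ and $Z=(1+i\zeta)e^\psi W$. Expanding the products gives
\begin{align*}
\re\nabla U\cdot\nabla\bar Z&=|\nabla W|^2-|\nabla\psi|^2|W|^2+(2\zeta\nabla\psi+\nabla\zeta)\cdot J,\\
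\re(b\cdot\nabla U+sU)\bar Z&=\tfrac12b\cdot\nabla|W|^2+\zeta b\cdot J+(\sigma-b\cdot\nabla\psi+\zeta\omega)|W|^2 .
\end{align*}
With $Y=\zeta(b+2\eps\nabla\psi)+\eps\nabla\zeta$, it follows that
\begin{equation}\label{eq:conj}
\re\fa_s(U,Z)=\tfrac12|W|_\partial^2+\int_\Omega\Big(\eps|\nabla W|^2+Y\cdot J+\big(\sigma-b\cdot\nabla\psi-\eps|\nabla\psi|^2+\zeta\omega\big)|W|^2\Big).
\end{equation}
Moreover, $\eps|\nabla W|^2+Y\cdot J\ge-|Y|^2|W|^2/(4\eps)$.

For \eqref{eq:w1}, take $\psi=\psi_s$ and $\zeta=2\eps\omega|b|^{-2}$. Then $\nabla\psi=\sigma\nabla T+O(\eta|s|)$ and $Y=2\eps\omega\,(b/|b|^2+O(\eta+\eps))$. The integrand in \eqref{eq:conj} is thus at least $|W|^2$ times
\[
\eps\sigma^2\big(b\cdot\nabla V_+-|\nabla T|^2\big)+\eps\omega^2\big(|b|^{-2}-b\cdot\nabla V_-\big)-C(\eta+\eps)\eps|s|^2 .
\]
By \eqref{eq:Vpm}, this is at least $c\eps|s|^2$ when $\eta$ and $\eps$ are below some $\eps_0>0$. Since $|\fa_s(U,Z)|\le C\|\varphi\|_\beta|W|_\partial$ by \eqref{eq:weak}, we obtain \eqref{eq:w1} and uniqueness. To cover $\eps\ge\eps_0$, decrease $\eta$ so that $\eta/\eps_0\le c_P\eps_0/2$. Then $\fa_s$ is uniformly coercive, $s$ and $\psi_s$ are bounded, and \eqref{eq:w1} is immediate.

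For \eqref{eq:w2}, take $\psi=\psi_\sigma$, $\zeta=0$ and any $\omega\in\R$. For $\eta$ small and every $\eps\le1$, we have $\sigma-b\cdot\nabla\psi-\eps|\nabla\psi|^2\ge c\eps\sigma^2$. Hence
\begin{align*}
\re\fa_s(U,Z)&\ge\eps\|\nabla W\|^2+c\eps\sigma^2\|W\|^2+\tfrac12|W|_\partial^2,\\
\im\fa_s(U,Z)&=\omega\|W\|^2+\int_\Omega(b+2\eps\nabla\psi)\cdot J .
\end{align*}
The first line gives $\|W\|\le C/(\sqrt\eps\sigma)$. Since $\eps\nabla\psi$ is bounded, the two lines also replace \eqref{eq:re} and \eqref{eq:im} at the point $i\omega$, with another constant in place of $b_\infty$. The proof of Proposition~\ref{pr:apriori} then gives some $R'$ such that $\|W\|\le C/(\sqrt\eps|\omega|)$ for $|\omega|\le R'/\eps$, and $\|W\|\le C\eps^{-1/4}|\omega|^{-3/4}$ beyond. So $\int\|W\|^2d\omega\le C/(\eps\sigma)+C\le C/(\eps\sigma)$. This is \eqref{eq:w2}, by Plancherel's theorem.
\end{proof}

The reduced model can now be written down. Let $L$ be large, $D=\log(1/\eps)$, $\kappa'=\kappa_{m'}$, and
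\[
\Theta(v)=\min\Big(\frac v2-\frac D4,\ \frac v4\Big),\qquad\ell(v)=(L-\Theta(v))_+ .
\]
The function $\Theta$ vanishes at $D/2$. Its slope is $1/2$ below $D$ and $1/4$ above. The poles are those of Proposition~\ref{pr:poles}(i) for the density
\begin{equation}\label{eq:rho}
\rho(v)=\max\Big\{\frac{2\kappa'}\pi\Theta'(v)\ell(v)\mathbf 1_{v>D/2},\ \ 2L^{5/4}-L^{3/4}\dist\big(v,\{D/2,D\}\big)\Big\}.
\end{equation}
The delays are
\begin{equation}\label{eq:gamma}
\gamma=\Big(T-2\sqrt{\eps V_+l}-C_1\eps L\Big)_+,\qquad l(x)=\max\Big(1,\ L+\frac14\log\frac{T(x)}{\max T}\Big),
\end{equation}
where $C_1$ is a constant such that $C_1V_+\ge T/\eta^2$. The output map is defined by
\begin{equation}\label{eq:h}
h(x,\cdot)=P_\K\big(g_\eps(x,\cdot+\gamma(x))\mathbf 1_{t>0}\big).
\end{equation}

\begin{prop}{\bf(Uniform error bound)}\label{pr:unif}
For all $L$ above a threshold independent of $\eps\in(0,1]$, the model \eqref{eq:rho}--\eqref{eq:h} has order at most $\kappa'L^2/\pi+8L^{7/4}$ and satisfies
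\[
\|\G-\Hd\|_{\Htwo}\le\eps^{-1/4}\exp(-L+CL^{3/4}).
\]
\end{prop}

\begin{proof}
The first function in \eqref{eq:rho} has integral $\kappa'L^2/\pi$, and the positive part of the second has integral at most $8L^{7/4}$. The second dominates near the jumps of the first, so $\rho$ is $L^{3/4}$-Lipschitz. The squared error is the energy of $g_\eps$ before the delay, plus the squared projection error in \eqref{eq:h}.

\emph{Step 1: energy before the delay.} Let $\gamma(x)>0$ and put $\sigma_x=\sqrt{l/(\eps V_+)}$. Then $T>C_1\eps L$ and $1\le l\le L$, so $c/\sqrt\eps\le\sigma_x\le\eta/\eps$. For $(1-1/L)\sigma_x\le\sigma\le\sigma_x$ and $t\le\gamma(x)$,
\[
\psi_\sigma-\sigma t\ge2\sigma\sqrt{\eps V_+l}-\eps\sigma^2V_+=l\big(1-(1-\sigma/\sigma_x)^2\big)\ge l-1 .
\]
For such $\sigma$ we also have $e^{-2l}\le C\min(1,e^{-2L}T^{-1/2})\le C\min(1,e^{-2L}\sqrt\eps\sigma)$. The range of $\sigma$ has measure at least $1/L$ for $d\sigma/\sigma$. Multiply \eqref{eq:w2} by $\min(1,e^{-2L}\sqrt\eps\sigma)$ and integrate against $d\sigma/\sigma$ over $[c/\sqrt\eps,\eta/\eps]$. With $r=\sqrt\eps\sigma$, this gives
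\[
\int_\Omega\int_0^{\gamma(x)}g_\eps^2\,dt\,dx\le CL\eps^{-1/2}\int_c^\infty\min(1,e^{-2L}r)\frac{dr}{r^2}\le CL^2\eps^{-1/2}e^{-2L}.
\]

\emph{Step 2: contours.} Let $\theta_1$ be a maximizer in \eqref{eq:kappa} for $m'$, so that $\kappa'\theta_1=1/(1-m'\tan^2\theta_1)$. Choose $0<\theta_0\le\theta_2\le\theta_1$ such that $V_+\tan^2\theta_2\le V_-/2$ and $\sin\theta_0\le\eta\cos^2\theta_0/(2b_\infty^2)$. Write $s=re^{i(\pi/2+\theta)}$. For $j=1,2$, the upper half of the contour $\Lambda_j$ starts at $-\eta/\sqrt\eps$ and follows the three radial pieces
\[
\theta=\theta_j\ \ \Big(\frac\eta{\sqrt\eps}\le r\le\frac\eta\eps\Big),\qquad\theta=\theta_0\ \ \Big(\frac\eta\eps\le r\le\frac R\eps\Big),\qquad\theta=\frac\pi4\ \ \Big(r\ge\frac R\eps\Big).
\]
Each piece is reached along a circular arc centred at the origin. Thus $\Lambda_j\subset\Sigma_{\theta_0}$. By Propositions~\ref{pr:apriori} and~\ref{pr:weight}, $F(s)=e^{\gamma s}\G(s)$ satisfies the hypotheses of Proposition~\ref{pr:poles}(ii) for $\Lambda_j$. With $v=\log|s|$, we claim that
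\begin{equation}\label{eq:claim}
\eps^{1/4}|s|^{1/2}\|F(s)\|_{L^2(\Omega_j)}|\Pi(s)|\le\exp\big(-\max(L,\Theta(v))+CL^{3/4}\big),\qquad s\in\Lambda_j .
\end{equation}
Since $\Theta(D/2)=0$ and $\Theta'\ge1/4$, the integral of the right side against $|ds|/|s|$ is at most $CL\exp(-L+CL^{3/4})$. So \eqref{eq:claim} and Proposition~\ref{pr:poles}(ii), applied on $\Omega_1$ and $\Omega_2$ separately, will complete the proof.

\emph{Step 3: growth of $F$.} Put $\Xi_j(s)=\sup_{\Omega_j}(\gamma\sigma-\psi_s)$ for $|s|\le\eta/\eps$, and $\Xi_j(s)=0$ otherwise. Use \eqref{eq:w1} in the first case, and Proposition~\ref{pr:apriori} with $|e^{\gamma s}|\le1$ in the second. This gives
\begin{equation}\label{eq:Xi}
\eps^{1/4}|s|^{1/2}\|F(s)\|_{L^2(\Omega_j)}\le Ce^{\Xi_j(s)-\Theta(v)},\qquad s\in\Lambda_j .
\end{equation}
For $\sigma\le0$, \eqref{eq:gamma} gives $\gamma\sigma-\psi_s\le C_1L\eps|s|+E$, where
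\[
E=2X\sqrt l+X^2-\eps\omega^2V_-,\qquad X=|\sigma|\sqrt{\eps V_+}.
\]
On $\Omega_1$, for $0<\theta\le\theta_1$,
\begin{equation}\label{eq:E1}
E\le2X\sqrt l-\Big(\frac1{m'\tan^2\theta_1}-1\Big)X^2\le(\kappa'\theta_1-1)\,l .
\end{equation}
On $\Omega_2$, for $0<\theta\le\theta_2$,
\begin{equation}\label{eq:E2}
E\le C\sqrt{\eps L}\,|s|-c\eps|s|^2 .
\end{equation}
On the first arc, $\eps|s|^2\le1$ and $E\le C\sqrt L$. Altogether, $\Xi_j\le CL$ on $\Lambda_j$.

\emph{Step 4: proof of \eqref{eq:claim}.} Note that $\Theta+\ell=\max(L,\Theta)$. For large $L$ there are three cases.

If $\dist(v,\{D/2,D\})\le\sqrt L$, then $\rho(v)\ge L^{5/4}$ and $\log|\Pi|\le-cL^{5/4}$. This outweighs $\Xi_j+\ell\le CL$.

If $v>D+\sqrt L$, then $\theta=\pi/4$, $\Xi_j=0$ and $\pi\theta\rho(v)\ge\frac{\pi\kappa'}8\ell(v)\ge\ell(v)$, because $\kappa'>8/\pi$. Proposition~\ref{pr:poles}(i) and \eqref{eq:Xi} give the claim.

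If $D/2+\sqrt L<v<D-\sqrt L$, then $\theta=\theta_j$, $\eps|s|\le e^{-\sqrt L}$ and $\eps|s|^2\ge e^{2\sqrt L}$. By \eqref{eq:E2}, $\Xi_2\le-L$, which settles $j=2$. By \eqref{eq:E1}, $E$ can be positive at a point of $\Omega_1$ only if $X^2\le CL$, hence only if $T\le CL/(\eps|s|^2)$. Since $\frac14\log(\eps|s|^2)=\Theta(v)$ here, such a point has $l\le\ell(v)+C\log L$. Therefore
\[
\Xi_1\le(\kappa'\theta_1-1)\ell(v)+C\log L,\qquad\log|\Pi|\le-\kappa'\theta_1\ell(v)+CL^{3/4}.
\]
Together with \eqref{eq:Xi}, this settles $j=1$.
\end{proof}

\begin{theorem}{\bf(Least order, uniformly in the P\'eclet number)}\label{th:reg}
Let the flow be regular, with obliqueness $m$. As $\delta\to0$,
\[
\Big(\frac\kappa\pi-o(1)\Big)\log^2\frac1\delta\le\sup_{0<\eps\le1}n_\eps(\delta)\le\Big(\frac{\kappa_m}\pi+o(1)\Big)\log^2\frac1\delta .
\]
If the flow enters normally, the two constants coincide. Equivalently, in that case,
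\[
\sup_{0<\eps\le1}\ \inf_{\Hd\text{ of order }n}\frac{\|\G-\Hd\|_{\Htwo}}{\|\G\|_{\Htwo}}=\exp\Big(-\big(\sqrt{\pi/\kappa}+o(1)\big)\sqrt n\Big),\qquad\sqrt{\pi/\kappa}\approx1.0498 .
\]
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{th:all}(c). By Proposition~\ref{pr:unif} and Corollary~\ref{co:norm}, some $L=(1+o(1))\log(1/\delta)$ gives a relative error of at most $\delta$ for all $\eps$. This proves the upper bound with $\kappa_{m'}$ in place of $\kappa_m$. Let $m'$ decrease to $m$. The last formula follows by inversion, since the optimal error is nonincreasing in $n$.
\end{proof}

\subsection{Practical considerations}

Three features of the model \eqref{eq:rho}--\eqref{eq:h} are worth noting.
\begin{itemize}
\item \textbf{Interpolation.} Let $\tilde{\mathbf G}$ be the causal part of $e^{\gamma s}\G(s)$. The projection \eqref{eq:h} means that the rational part interpolates $\tilde{\mathbf G}$ at the points $\lambda_j$. This is the first family of optimality conditions of \cite{PPS}. For regular flows that enter normally, optimizing the poles and the delays as well cannot improve the leading constant of the worst case over $\eps$.
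\item \textbf{Several inputs.} The poles and the delays do not depend on $\varphi$. A system with $n_u$ inlet profiles is therefore approximated by $n_u$ copies of the same cascade, followed by common output delays.
\item \textbf{Memory.} As in \cite{PPS}, the order counts the states of the rational part only. A simulation integrates $n$ equations, stores their history over a time $\max T$, and reads the output at $x$ at time $t-\gamma(x)$. The transported information is held in this history. By Theorem~\ref{th:all}(a), a model of bounded order and fixed accuracy must read it at no fewer than $c\eps^{-1/2}$ distinct lags.
\end{itemize}

\section{Application to channel flows}\label{s:app}

The simplest case is the tubular reactor $\Omega=(0,1)$, $b=1$, a continuous counterpart of the chain of lags treated in \cite{PPS}. Here $T=x$, the flow is regular and it enters normally. Theorem~\ref{th:reg} gives the least order $(\kappa/\pi+o(1))\log^2(1/\delta)$ in the worst case over the P\'eclet number.

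Consider next $\Omega=(0,1)\times(-1,1)$, $b=(b_1(x_2),0)$ and $\varphi=1$, with $b_1>0$ on $(-1,1)$. Then
\[
T=\frac{x_1}{b_1},\qquad V=\frac{x_1}{b_1^3}+\frac{x_1^3\,(b_1')^2}{3b_1^5}.
\]
If $b_1$ is also positive at the walls, the flow is regular and enters normally, and the constant is again $\kappa/\pi$ for any amount of shear. No-slip walls change it.

\begin{prop}{\bf(Poiseuille flow)}
Let $b_1=1-x_2^2$. Then both $\liminf_{\eps\to0}n_\eps(\delta)$ and $\limsup_{\eps\to0}n_\eps(\delta)$ equal $\big(\frac{12\kappa}{7\pi}+o(1)\big)\log^2(1/\delta)$ as $\delta\to0$.
\end{prop}

\begin{proof}
We have $1\le\partial\log V/\partial\log x_1\le3$. Hence, under Lebesgue measure, the density of $\log V$ at $\log M$ is comparable to $\int x_1(M,x_2)\,dx_2$. Here $x_1(M,x_2)\in(0,1)$ solves $V=M$, and the integral runs over the $x_2$ for which a solution exists. For large $M$, this set is $\{b_1<b_*\}$, with $b_*$ comparable to $M^{-1/5}$. Where $b_*/2<b_1<b_*$, we have $V(1,x_2)\le CM$, and so $x_1(M,x_2)\ge c$. The density is therefore comparable to $M^{-1/5}$.

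With $M=e^{-2v}$ and the weight $V^{-1/2}=e^v$, the density of $\mu$ is comparable to $e^{-7|v|/5}$ near $-\infty$. Apply Proposition~\ref{pr:transfer}, and Proposition~\ref{pr:n0} with $\alpha=7/5$.
\end{proof}

\begin{remark}{\bf(Where the states go)}
The share $\kappa/\pi$ of the constant resolves the short pulses near the inlet, which are present in every flow. The additional $5\kappa/(7\pi)$ resolves the long pulses along the walls. By \eqref{eq:mu}, the second share never exceeds the first in the high P\'eclet limit.
\end{remark}

\section{Conclusion}\label{s:con}

For inlet-driven convection--diffusion in a smooth steady incompressible flow, the delay structure of \cite{PPS} replaces an order that grows at least like the square root of the P\'eclet number by one that stays bounded. For regular flows that enter normally, the worst case of Problem~\ref{pb} over $\eps$ is solved to leading order. The answer, $(\kappa/\pi)\log^2(1/\delta)$, depends neither on the flow nor on the dimension. It is reached by a cascade of real lags, with delays equal to the travel time less a diffusive margin.

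Two questions are left open. For flows that are not regular, the $\log^2(1/\delta)$ law is proved only in the limit $\eps\to0$, and the uniform bound of Theorem~\ref{th:all}(b) carries no rate. For regular flows that enter obliquely, the uniform constant is only located between $\kappa/\pi$ and $\kappa_m/\pi$.

\end{document}
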